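# Consistency and Collapse of Greedy Order-based Multivariate Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kharratzadeh and Coates estimate the coefficient matrix of a generalized multivariate regression by maximizing a rank correlation. Their theory concerns the global maximizer, whereas their algorithm changes one entry at a time until it stops improving. We ask whether the matrix that is actually computed is consistent. With two responses it is, from every start, at rate $n^{-1/3}$. With three or more responses it need not be. In a Gaussian model with three responses and $p$ predictors, the limiting probability that a random start succeeds is exponentially small in $p$: the algorithm merges two columns and never separates them. We show that merging is the only way in which a fixed point can be wrong. We then add line searches that translate and dilate clusters of columns. The resulting algorithm takes polynomially many operations and, for a generic co�efficient matrix, all of its fixed points have error $O_P(n^{-1/3})$.

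## 1. Problem Setup

Suppose that we observe $n$ i.i.d. pairs from the model
$$y_i^T=U(x_i^TB^*+\varepsilon_i^T),\qquad x_i\in\mathbb R^p,\quad y_i\in\mathbb R^q,\quad p,q\ge2,$$
where the unknown increasing function $U$ acts entrywise. Write $b_j$ for the $j$-th column of $B$, $v_{jk}=b_j-b_k$, and $v(r)$ for the $r$-th coordinate of a vector $v$. Kharratzadeh and Coates [1] estimate $B^*$ by maximizing
$$S_n(B)=\frac1{n\binom q2}\sum_{i=1}^n\sum_{j\ne k}\mathbf 1(y_{ij}>y_{ik})\,\mathbf 1(x_i^Tv_{jk}>0).$$
This score is unaffected by positive scaling and by a common translation of the columns. Estimates and $B^*$ are therefore compared after normalization to $\mathcal B=\{B: b_q=0,\ \|B\|_F=1\}$.

We work with the equivalent score
$$\Gamma_n(B)=\sum_{j<k}g_{jk,n}(v_{jk}),\qquad g_{jk,n}(v)=\frac1n\sum_{i=1}^n\operatorname{sgn}(y_{ij}-y_{ik})\operatorname{sgn}(x_i^Tv),$$
and denote the expectations by $\Gamma$ and $g_{jk}$. Call $B$ *regular* if no $x_i^Tv_{jk}$ with $j\neq k$ vanishes. On regular matrices, $S_n$ is an increasing affine function of $\Gamma_n$, and values of $\Gamma_n$ differ by multiples of $2/n$. On a line through a regular matrix, $\Gamma_n$ is a step function whose value at a jump is the mean of its one-sided limits. Its maximum on the line is thus attained at a regular matrix.

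The greedy algorithm [1, Algorithm 2] works as follows. A *run* starts from a regular matrix and sweeps through the entries in the order $B_{11},\dots,B_{1q},B_{21},\dots,B_{pq}$. Each update moves to a regular maximizer of $\Gamma_n$ along the whole coordinate line. The run stops after the first sweep that brings no increase. In [1], the start has independent standard normal entries and the best of several runs is kept. The matrix is also normalized after each sweep. This maps runs to runs, so we normalize only the output $\widehat B$.

Let $\mathcal F_n$ be the set of *fixed points*: regular $B\in\mathcal B$ that no change of a single entry improves. The output is a fixed point if entries are changed only when the score strictly increases, and our positive results refer to this rule. Our negative result holds for every rule for choosing among maximizers, including the midpoint rule of [1].

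The consistency theorem of [1] covers the global maximizer, and the algorithm is assessed there by simulation. Our question is whether the output of a run is consistent.

## 2. Motivating Examples and Related Work

### 2.1 Predictors whose marginal and joint effects disagree

A predictor can be positively correlated with a response while its coefficient is negative. Started from an uninformative matrix, the greedy algorithm gives such a predictor the wrong sign. The next coordinate can reduce the damage only by becoming enormous. With two responses this is harmless, since scale does not matter. With three, sending one column far away shrinks the relative distance between the other two. Section 6 shows that this can be irreversible.

### 2.2 Computing maximum score and rank correlation estimators

For $q=2$, $S_n$ is Manski's score [2]. Kim and Pollard [3] found the rate $n^{-1/3}$ of its maximizer. Later work treats rank-ordered choices [4] and growing dimension [5]. This theory requires global or nearly global maximization, and global maximization is NP-hard when $p$ is part of the input [6]. Implementations use mixed integer programming [7] or repeated line searches, such as the great-circle search of [8] and the coordinate search of [9] for maximum rank correlation. We know of no statistical guarantee for the points at which such searches stop. These points are the subject of this paper.

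### 2.3 Surrogate objectives

One can instead replace the score by a more tractable function [4, 10]. For noisy halfspaces, Diakonikolas, Kontonis, Tzamos and Zarifis [11] show that the stationary points of a suitable smooth non-convex loss are close to the truth, up to sign. Lemma 1 uses the same mechanism. Linear rankings with Gaussian predictors and bounded noise can also be learned efficiently [12]. We keep the original discontinuous score. Its sum over pairs is singular wherever two columns meet, a difficulty that does not arise for a single halfspace.

### 2.4 Coordinate methods and parallel rigidity

Coordinate descent can stall on the fused lasso, and Friedman et al. [13] remedy this by moving fused groups together. We borrow that idea. Here a cluster must also be dilated, because its shape affects the score however small it is. That pairwise directions determine a non-collinear configuration is a standard fact of parallel rigidity [14], and Lemma 2 gives the version we need.

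## 3. Summary of Results

Throughout, $p$ and $q$ are fixed as $n\to\infty$. Let $\operatorname{gap}(B)=\min_{j<k}\|v_{jk}\|$.

In Section 4, we prove that every fixed point satisfies $\operatorname{gap}(B)\|B-B^*\|_F\le C(\log n/n)^{1/3}$. A wrong fixed point can therefore be recognized from its gap. In Section 5, we show that fixed points with separated columns have error $O_P(n^{-1/3})$. This covers every fixed point when $q=2$, and it improves on the bound $o_P(n^{-1/4})$ proved in [1] for the global maximizer.

In Section 6, we show that the greedy algorithm can be inconsistent for every $p\ge2$ and $q\ge3$, with any fixed number of restarts. For $q=3$, it can need exponentially many restarts in $p$. In Section 7, we enlarge the set of search lines so that no wrong fixed point remains.

## 4. Consistency of Fixed Points

We use the following conditions.

- **(A1)** The predictor has a positive, continuously differentiable density $f$ with $f(x)+\|\nabla f(x)\|\le C(1+\|x\|)^{-p-2}$.
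- **(A2)** Each $m_{jk}(x)=E[\operatorname{sgn}(y_j-y_k)\mid x]$ is continuously differentiable with bounded gradient, has the sign of $x^Tv^*_{jk}$, and satisfies $|m_{jk}(x)|\ge c|x^Tv^*_{jk}|$ for $\|x\|\le1$.
- **(A3)** The columns of $B^*$ are distinct. If there are at least three, they are not all on one line.

Non-degenerate Gaussian predictors satisfy (A1). Condition (A2) holds if $U$ is strictly increasing and the errors are i.i.d., independent of $x$, with a bounded positive density. In that case $m_{jk}(x)=2G(x^Tv^*_{jk})-1$, where $G$ is the distribution function of the difference of two errors. For $q\ge3$, (A3) is the rank and distinctness condition of [1].

Constants $c,C>0$ may depend on the model but not on $n$. We set $\lambda_n=\log n/n$ and $\angle(0,v)=\pi/2$.

Three lemmas precede the theorem. The first shows that $B^*$ is always a direction of ascent, the second converts angles into estimation error, and the third compares $\Gamma_n$ with $\Gamma$.

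**Lemma 1 (Ascent).** *Given (A1)–(A3), each $g=g_{jk}$ is odd, invariant under positive scaling, and $C^2$ away from $0$. With $v^*=v^*_{jk}$, $v\ne0$ and $\theta=\angle(v,v^*)$,*
$$\nabla g(v)^Tv^*\ge \frac{c\sin^2\theta}{\|v\|},\qquad g(v^*)-g(v)\ge c\,\theta^2. \tag{1}$$

*Proof.* Put $h=m_{jk}f$, so that $g(v)=\int h(x)\operatorname{sgn}(x^Tv)\,dx$. For a unit vector $u$ and $a\perp u$, write $x=\xi+su$ with $\xi\perp u$. The sign of $x^T(u+a)$ changes at $s=-a^T\xi$, so
$$\nabla_a\,g(u+a)=2\int_{u^\perp}\xi\,h\big(\xi-(a^T\xi)u\big)\,d\xi .$$
Since $|h|+\|\nabla h\|\le C(1+\|x\|)^{-p-2}$, dominated convergence justifies this differentiation and one more, with a continuous result. At $a=0$ we obtain
$$\nabla g(u)^Tv^*=2\int_{u^\perp}(\xi^Tv^*)\,m_{jk}(\xi)f(\xi)\,d\xi\ge c\int_{\xi\in u^\perp,\ \|\xi\|\le1}(\xi^Tv^*)^2d\xi\ge c\sin^2\theta .$$
Scaling gives the first inequality. Next, $g(v^*)-g(v)$ is twice the integral of $|m_{jk}|f$ over the double wedge on which $x^Tv$ and $x^Tv^*$ have opposite signs. The part of the wedge inside the unit ball contributes at least $c\theta^2$. ∎

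Homogeneity also gives $\nabla g(v)^Tv=0$, $\|\nabla^2g(v)\|\le C\|v\|^{-2}$ and $|g(v)-g(v')|\le C\angle(v,v')$. Define $\Delta(B)=\Gamma(B^*)-\Gamma(B)$ and $\theta_{jk}=\angle(v_{jk},v^*_{jk})$.

**Lemma 2 (Rigidity).** *Given (A1)–(A3), if every $v_{jk}$ is a multiple of $v^*_{jk}$, then $B$ is a multiple of $B^*$ up to translation. For $B\in\mathcal B$,*
$$\sum_{j<k}\sin^2\theta_{jk}\ge c\min_\pm\|B\pm B^*\|_F^2,\qquad \Delta(B)\ge c\sum_{j<k}\theta_{jk}^2\ge c'\|B-B^*\|_F^2. \tag{2}$$

*Proof.* The first claim is trivial for $q=2$. Otherwise, relabel so that $b_1^*,b_2^*,b_3^*$ are not collinear. The identity $v_{12}+v_{23}=v_{13}$ forces their three multipliers to equal a common $\mu$. Subtract $\mu B^*$ and translate so that these three columns vanish. Any other column $b_l$ is then a multiple of each of $b_l^*-b_1^*$, $b_l^*-b_2^*$ and $b_l^*-b_3^*$. These span at least a plane, so $b_l=0$.

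Hence the quadratic form $\sum\|v_{jk}\|^2\sin^2\theta_{jk}$ on $\{b_q=0\}$ has kernel $\mathbb RB^*$. Since $\|v_{jk}\|\le2$ on $\mathcal B$, the first inequality follows. The others follow from (1), because the angles are close to $\pi$ when $B$ is close to $-B^*$. ∎

**Lemma 3 (Convergence).** *Given (A1), let $W_n=g_{jk,n}-g_{jk}$.*

*(a) Almost surely, for all large $n$ and all nonzero $v,v'$,*
$$|W_n(v)-W_n(v')|\le C\big(\sqrt{\lambda_n\angle(v,v')}+\lambda_n\big). \tag{3}$$
*In particular, $\sup|\Gamma_n-\Gamma|\to0$.*

*(b) For fixed $v^\circ\ne0$ and $\eta>0$, there is $M_n=O_P(1)$ such that $|W_n(v)-W_n(v^\circ)|\le\eta\angle(v,v^\circ)^2+M_nn^{-2/3}$ for all $v$.*

*Proof.* By (A1), $x/\|x\|$ has a bounded density. The signs of $x^Tv$ and $x^Tv'$ therefore differ with probability at most $C\angle(v,v')$.

For a VC class of events, the relative deviation inequalities [15, Theorem 5.1] give $|P_nA-PA|\le C(\sqrt{\lambda_nPA}+\lambda_n)$ for all its members, with probability at least $1-n^{-2}$. Apply this to the events that prescribe the signs of $y_j-y_k$, $x^Tv$ and $x^Tv'$, the last two being different. The Borel–Cantelli lemma gives (3), and $v'=-v$ gives uniform convergence.

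For (b), the increments with $\angle(v,v^\circ)\le R$ form a VC class with an envelope of second moment at most $CR$. The maximal inequality of [3, Section 3] bounds the expected supremum of $|W_n(v)-W_n(v^\circ)|$ over this set by $C\sqrt{R/n}$. As in [3, Lemma 4.1], apply Markov's inequality on the shells with outer radii $2^ln^{-1/3}$. The bound with $M\ge1$ in place of $M_n$ fails with probability at most $\sum_{l\ge0}C2^{l/2}/(\eta4^{l}+M)$, which tends to zero as $M\to\infty$. The case $v=0$ follows from (a). ∎

**Theorem 1.** *Given (A1)–(A3), almost surely for all large $n$, every $B\in\mathcal F_n$ satisfies*
$$\operatorname{gap}(B)\,\|B-B^*\|_F\le C(\log n/n)^{1/3}.$$

*Proof.* Let $\gamma=\operatorname{gap}(B)$ and $h=\lambda_n^{1/3}$. Changing one entry by $\pm\gamma h$ turns each $v_{jk}$ through an angle of at most $Ch$. By (3), $\Gamma_n-\Gamma$ changes by at most $Ch^2$. The second-order Taylor remainder of $\Gamma$ is also at most $Ch^2$. Neither change increases $\Gamma_n$, so $\|\nabla\Gamma(B)\|_F\le Ch/\gamma$.

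Put $s=\min_\pm\|B\pm B^*\|_F$. The gradient is orthogonal to $B$, so (1) and (2) give
$$cs^2\le\langle\nabla\Gamma(B),B^*\rangle_F\le s\,\|\nabla\Gamma(B)\|_F .$$
Thus $s\le Ch/\gamma$.

It remains to exclude $-B^*$. As $B_{1j}\to\pm\infty$, the terms involving column $j$ tend to $\pm\sum_{k\ne j}g_{jk,n}(e_1)$. Their current sum is at least both limits, hence nonnegative. Summing over $j$ gives $\Gamma_n(B)\ge0$. Since $\Gamma(-B^*)<0$, uniform convergence keeps $B$ a fixed distance from $-B^*$. Therefore $\|B-B^*\|_F\le Cs$. ∎

## 5. Rate of Convergence

The next lemma describes inexact cyclic line search near a non-degenerate optimum. Its first conclusion removes the logarithm from Theorem 1. Its second limits the drift in scale, which is needed in Section 6.

**Lemma 4.** *Let $z^*$ be a unit vector in a Euclidean space. Let $D$ be invariant under positive scaling and $C^2$ near $z^*$, with $D(z^*)=0$ and $D(z)\ge c\angle(z,z^*)^2$. Let $(a_t)$ be a periodic sequence of vectors, none a multiple of $z^*$, that together with $z^*$ span the space.*

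*There are $\eta\in(0,1)$, $\rho\in(0,1)$ and $C$ with the following property. Suppose that $0\le\sigma\le\eta$, $D(z_0)\le\eta^2$, and, for $1\le t\le T$,*
$$z_t\in z_{t-1}+\mathbb Ra_t,\qquad D(z_t)\le(1+\eta)\inf_sD(z_{t-1}+sa_t)+\sigma^2. \tag{4}$$
*Then, for $1\le t\le T$,*
$$\sqrt{D(z_t)}\le C\big(\rho^t\sqrt{D(z_0)}+\sigma\big),\qquad \|z_t-z_{t-1}\|\le C(\rho^t+\sigma)\min(\|z_t\|,\|z_{t-1}\|).$$

*Proof.* See the Appendix. ∎

Condition (4) will always be checked in the same way. Let $D$ be a population score deficit relative to $z^*$, and let $D_n$ be the corresponding empirical deficit. Lemma 3(b) and quadratic growth show that, with probability as close to one as we wish, a constant $M\ge1$ satisfies
$$|D_n-D|\le\tfrac\eta4D+Mn^{-2/3}. \tag{5}$$
A point that minimizes $D_n$ on a line up to $o(n^{-2/3})$ then satisfies (4) with $\sigma^2=4Mn^{-2/3}$.

**Theorem 2.** *Given (A1)–(A3), fix $\gamma>0$. Uniformly over $B\in\mathcal F_n$ with $\operatorname{gap}(B)\ge\gamma$,*
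$$\|B-B^*\|_F=O_P(n^{-1/3}),\qquad \max S_n-S_n(B)=O_P(n^{-2/3}). \tag{6}$$

*Proof.* Apply Lemma 4 to $D=\Delta$ on $\{b_q=0\}$, using the coordinate directions that are not multiples of $B^*$. By (2), its hypotheses and (5) hold. By Theorem 1, $\Delta(B)\le\eta^2$ for large $n$. The constant sequence $z_t=B$ satisfies (4), so letting $t\to\infty$ gives $\Delta(B)\le C\sigma^2$. Now (2) gives the first claim. By (5), $D_n\ge-\sigma^2$ everywhere and $D_n(B)\le C\sigma^2$, which gives the second. ∎

**Corollary 1.** *For $q=2$ the gap equals one, so (6) holds uniformly over all fixed points.*

## 6. Inconsistency of the Greedy Algorithm

We first describe a region that a run cannot leave. We then give a model in which runs enter it. All $o(1)$ and $O(\cdot)$ terms are uniform over the runs considered, on the event (3).

### 6.1 A trap

Let $q\ge3$. We separate column 1 from the others by defining
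$$\Phi(u)=\sum_{k\ge2}g_{1k}(u),\qquad \Gamma'(z)=\sum_{2\le j<k}g_{jk}(v_{jk}),\qquad \kappa=\max_{k\ge2}\frac{\|b_k\|}{\|b_1\|},$$
where $z=(b_j-b_q)_{2\le j<q}$. Let $\Phi_n,\Gamma_n'$ be the empirical versions, and put $\Delta_\Phi=\max\Phi-\Phi$ and $\Delta'=\max\Gamma'-\Gamma'$. When $\kappa\le1/2$, each $v_{1k}$ is within angle $C\kappa$ of $b_1$. By (3),
$$|\Gamma_n(B)-\Phi_n(b_1)-\Gamma'_n(z)|\le C(\kappa+\lambda_n). \tag{7}$$

We repeatedly use the following observation about an update of $B_{rj}$, $j\ge2$, when $\kappa=o(1)$.

**(O)** Suppose that $g_{1j}$ can gain at most $\beta\ge0$ on the search line. Suppose also that, at some point of the line within distance $O(\|z\|)$ of the current one, $\Gamma'$ exceeds both of its limits at infinity by $\beta+c$. Then the update has length $O(\|z\|)$ and maximizes $\Gamma'_n$ on the line up to $C(\kappa+\lambda_n)$.

Indeed, beyond distance $K\|z\|$, $\Gamma'$ is within $C/K$ of one of its limits. For a large constant $K$, all such points are worse than the given one, for both $\Gamma_n$ and $\Gamma_n'$. On the remaining segment, (7) applies.

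**Lemma 5 (Trapping).** *Assume (A1)–(A3), and let columns $2,\dots,q$ also satisfy (A3). Suppose that $\Phi$ has a unique maximizer $u^*$ on the unit sphere, which is non-degenerate and is not a coordinate direction. Suppose that, for all $j\ge2$, all $r$ and both signs,*
$$\sum_{k\ne1,j}\big[g_{jk}(v^*_{jk})-g_{jk}(\pm e_r)\big]>g_{1j}(v^*_{1j})-g_{1j}(u^*). \tag{8}$$
*Then the following holds for every sufficiently small $\eta_0>0$ and every $K$. Uniformly over runs that reach a state with*
$$\Delta_\Phi(b_1)+\Delta'(z)\le\eta_0,\qquad \kappa\le K\lambda_n, \tag{9}$$
*we have $\kappa=O_P(\lambda_n)$ from that time on.*

*Proof.* We apply Lemma 4 to $b_1$ with $D=\Delta_\Phi$, and to $z$ with $D=\Delta'$. No search direction for $z$ is a multiple of the true $z^*$, since otherwise a left side of (8) would vanish. Work on an event on which (5) holds for both functions, and count updates from the time at which (9) holds.

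We prove by induction that every update satisfies (4) and that $\kappa\le n^{-3/4}$. Assume both up to the present. Lemma 4 then gives $\Delta_\Phi+\Delta'\le C(\eta_0+\sigma^2)$.

Suppose that the next update concerns column 1. The direction of $b_1$ is near $u^*$, so the whole search line stays at distance at least $c\|b_1\|$ from the origin. By (7), the update maximizes $\Phi_n$ on the line up to $Cn^{-3/4}$.

Suppose instead that it concerns a column $j\ge2$. At either end of the line, $\Delta'$ is at least the corresponding left side of (8). The possible gain in $g_{1j}$ is at most the right side plus $C\sqrt{\eta_0}+o(1)$. For small $\eta_0$, (O) applies with the current point. The update therefore maximizes $\Gamma_n'$ up to $Cn^{-3/4}$. In both cases (4) holds.

We next bound the number $T$ of updates made so far. After $C\log n$ updates, Lemma 4 gives $\Delta_\Phi+\Delta'\le C\sigma^2$. From then on, (5) and (7) give
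$$|\Gamma_n(B)-\Phi_n(u^*)-\Gamma'_n(z^*)|\le C\sigma^2 .$$
Every sweep but the last raises $\Gamma_n$ by at least $2/n$. Hence $T\le C(\log n+n\sigma^2)$, and
$$\sum_{t\le T}(\rho^t+\sigma)\le C(1+\sigma\log n+n\sigma^3)\le C_M,$$
because $n\sigma^3=8M^{3/2}$.

By the second conclusion of Lemma 4, $\|b_1\|$ and $\|z\|$ have changed by bounded factors. For the same reason, the total distance travelled by columns $2,\dots,q$ is a bounded multiple of the initial $\|z\|$. Thus $\kappa\le C_MK\lambda_n$, which is below $n^{-3/4}$ for large $n$. This closes the induction. ∎

### 6.2 A Gaussian model

Let $U$ be strictly increasing, let the errors be i.i.d. standard normal, and let $x\sim N(0,\Sigma)$ be independent of them. Here $\Sigma$ is the identity except that $\Sigma_{12}=\Sigma_{21}=4/5$. Before normalization, take
$$b_1^*=\tfrac13(-10e_1+14e_2),\qquad b_2^*=\tfrac13(-5e_1+4e_2),\qquad b_3^*=0 .$$
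If $q\ge4$, choose the remaining columns in the span of $e_1,e_2$, sufficiently close to $b_3^*$, and with no three columns collinear. Conditions (A1)–(A3) hold.

In this subsection, $\langle u,v\rangle=u^T\Sigma v$ and $|v|^2=\langle v,v\rangle$. The associated norms and angles are comparable to the Euclidean ones. The arcsine formula for a bivariate normal gives
$$g_{jk}(v)=\frac2\pi\arcsin\frac{\ell_{jk}(v)}{\sqrt{|v^*_{jk}|^2+2}},\qquad \ell_{jk}(v)=\frac{\langle v,v^*_{jk}\rangle}{|v|}. \tag{10}$$
So $g_{jk}$ is an increasing bi-Lipschitz function of $\ell_{jk}$. We have $\langle v^*_{12},v^*_{13}\rangle=6$, $\langle e_r,v^*_{jk}\rangle=0$ for $r\ge3$, and the following values.

| $(j,k)$ | $\langle e_1,v^*_{jk}\rangle$ | $\langle e_2,v^*_{jk}\rangle$ | $\langle v^*_{jk},v^*_{jk}\rangle$ |
|---|---|---|---|
| $(1,2)$ | $1$ | $2$ | $5$ |
| $(1,3)$ | $2/5$ | $2$ | $8$ |
| $(2,3)$ | $-3/5$ | $0$ | $1$ |

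For all $k\ge2$, we have $v^*_{1k}(1)<0<v^*_{1k}(2)$ although $\langle e_1,v_{1k}^*\rangle>0$. This is the situation of Section 2.1.

**Lemma 6.** *This model satisfies the hypotheses of Lemma 5, and $u^*$ is a positive multiple of $e_2+te_1$ for some $t<0$.*

*Proof.* First set $b_k^*=b_3^*$ for $k\ge4$, so that $\Phi=g_{12}+(q-2)g_{13}$. Each term strictly decreases with the angle to its true direction. By the triangle inequality on the sphere, every maximizer lies on the arc between $v^*_{12}$ and $v^*_{13}$.

This arc is shorter than $\pi/2$. For $0<\mu<1$ and $|\theta|<\pi/2$,
$$\frac{d^2}{d\theta^2}\arcsin(\mu\cos\theta)=-\frac{\mu(1-\mu^2)\cos\theta}{(1-\mu^2\cos^2\theta)^{3/2}}<0 .$$
Hence the maximizer is unique. By (10), the second derivatives towards $e_3,\dots,e_p$ are negative and the mixed derivatives vanish, so it is non-degenerate.

The left side of (8) is a sum of nonnegative terms, one of which is at least
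$$\tfrac2\pi\Big(\arcsin\tfrac1{\sqrt3}-\arcsin\tfrac{3}{5\sqrt3}\Big)>\tfrac2\pi\cdot0.23 .$$
Since $u^*$ is on the arc, the right side is at most
$$\tfrac2\pi\max\Big\{\arcsin\sqrt{\tfrac57}-\arcsin\tfrac6{\sqrt{56}},\ \arcsin\sqrt{\tfrac45}-\arcsin\tfrac6{\sqrt{50}}\Big\}<\tfrac2\pi\cdot0.1 .$$

A small displacement of $b_4^*,\dots,b_q^*$ perturbs (10) slightly in $C^2$ on the sphere. It preserves these inequalities and the unique non-degenerate maximum. The maximizer stays in the span of $e_1,e_2$, because $\Phi$ is even in every other coordinate. ∎

**Lemma 7 (Jump).** *Let $\{r,r'\}=\{1,2\}$. Suppose that, for every $k\ge2$, the coordinate $v_{1k}(r')$ has the sign opposite to $v^*_{1k}(r')$ and modulus at least $c|v_{1k}|$. Translate the run so that currently $b_q=0$. Then $g_{1k}\le g_{1k}(e_r)$ on the whole line $v_{1k}+\mathbb Re_r$, and after the update of $B_{r1}$,*
$$\angle(b_1,e_r)+\kappa\le C\lambda_n .$$

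*Proof.* Let $w_k$ be the component of $v_{1k}$ that is $\Sigma$-orthogonal to $e_r$. It is constant along the line, and
$$\langle w_k,v^*_{1k}\rangle=\tfrac9{25}\,v_{1k}(r')\,v^*_{1k}(r')\le-c|v_{1k}| .$$
In particular, $c|v_{1k}|\le|w_k|\le|v_{1k}|$. At the point of the line that makes angle $\psi_k\in(0,\pi)$ with $e_r$,
$$\ell_{1k}\le\langle e_r,v^*_{1k}\rangle\cos\psi_k-c\sin\psi_k\le \ell_{1k}(e_r)-c'\psi_k ,$$
because $\langle e_r,v^*_{1k}\rangle>0$. This proves the first claim.

By (3), the empirical score of the pair at that point is at most $g_{1k,n}(e_r)-c\psi_k+C\lambda_n$. The update does at least as well as the limit $B_{r1}\to+\infty$, so afterwards $\sum_k\psi_k\le C\lambda_n$. The new length of $v_{1k}$ is $|w_k|/\sin\psi_k$, which is at least $c/\lambda_n$ times its old length. Since $b_k=v_{1q}-v_{1k}$ has not changed, $\kappa\le C\lambda_n$. ∎

**Lemma 8 (Entry).** *Suppose that, after the first row of the first sweep, $v_{1k}(1)\ge|v_{1k}|/2$ for all $k\ge2$. Suppose also that either*

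*(i) $\Delta'(z)\le\eta_0/2$, or*

*(ii) $q=3$ and $z(1)\le-|z|/2$.*

*Then, after a translation of the run, $\kappa=O_P(\lambda_n)$ from the update of $B_{21}$ onwards.*

*Proof.* Lemma 7 applies to the update of $B_{21}$. We claim that, for the rest of the sweep, $b_1$ has direction $e_2+o(1)$ and $\kappa=O(\lambda_n)$.

In such a state, no $g_{1k}$ can gain more than $o(1)$ on a search line. In row 2, this follows from Lemma 7. In a row $r\ge3$, the numerator of $\ell_{1k}$ is positive and constant, while the denominator is smallest when the $r$-th coordinate is zero. This also shows, with (7), that an update of $B_{r1}$ for $r\ge3$ leaves $b_1(r)=o(|b_1|)$.

For the other columns we use (O) with $\beta=o(1)$. In case (i), it applies with the current point when $\eta_0$ is small. The updates have length $O(\|z\|)$, and $\Delta'\le\eta_0/2+o(1)$ throughout the sweep.

In case (ii), $\ell_{23}(z)=-\frac35z(1)/|z|$, and $z(1)$ does not change. On each line, $\Gamma'$ is bounded away from zero at the current point and tends to zero at both ends. So (O) applies, and each update minimizes
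$$|z|^2=\tfrac9{25}z(1)^2+\big(z(2)+\tfrac45z(1)\big)^2+\sum_{r\ge3}z(r)^2$$
on its line up to a factor $1+o(1)$. At the end of the sweep, $z=z(1)(e_1-\frac45e_2)+o(|z(1)|)$. The leading term is a positive multiple of $v_{23}^*$, so $\Delta'=o(1)$. A sweep has a fixed number of updates, so the claim follows in both cases.

If the run stops here, we are done. Otherwise it updates $B_{11}$. This line stays at distance at least $c|b_1|$ from the origin and, by Lemma 6, contains a direction $u^*+o(1)$. By (7), the update gives $\Delta_\Phi(b_1)=o(1)$, while $\kappa=O(\lambda_n)$. Thus (9) holds, and Lemma 5 applies. ∎

**Theorem 3.** *Consider this model with any $p\ge2$ and $q\ge3$. There is a set $\mathcal G$ of starts, of positive standard Gaussian measure, such that uniformly over runs from $\mathcal G$ the normalized output satisfies*
$$\|\widehat b_2-\widehat b_3\|=O_P(\log n/n).$$
*If $q=3$ and $p\ge3$, then $\mathcal G$ can be chosen with measure at least $1-3e^{-c_0(p-2)}$, where $c_0>0$ is an absolute constant.*

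*Proof.* It suffices to verify the hypotheses of Lemma 8.

For the first claim, let $\mathcal G$ be a small neighbourhood of $(-e_2,b_2^*,\dots,b_q^*)$ on which $\Delta'\le\eta_0/4$. Lemma 7 applies to the first update, with $r=1$. For the rest of the first row, (O) applies with $\beta=o(1)$. At the end of that row, every $v_{1k}$ has direction $e_1+o(1)$, and (i) holds.

For the second claim, let $q=3$ and write $\tau(v)=(v(3),\dots,v(p))$. Let $\mathcal G$ consist of the starts for which $|v_{jk}(2)|<\delta\|\tau(v_{jk})\|$ for all three pairs. A standard normal variable exceeds $a$ in modulus with probability at most $e^{-a^2/2}$. Therefore
$$P(\mathcal G^c)\le3\,E\,e^{-\delta^2\chi^2_{p-2}/2}=3(1+\delta^2)^{-(p-2)/2}.$$

In the rest of the proof, $C$ is absolute. During the first row only first coordinates change, so each $v=v_{jk}$ satisfies $|v(2)|\le\delta|v|$ and $|v(1)|\le(1+\delta)|v|$. By (10),
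$$g_{jk}(v_{jk})\le|g_{jk}(e_1)|+C\delta. \tag{11}$$

The update of $B_{11}$ does at least as well as $B_{11}\to+\infty$. With (11), this gives $g_{13}(v_{13})\ge g_{13}(e_1)-C\delta-o(1)$. The update of $B_{12}$ does at least as well as $B_{12}\to-\infty$, where the other two pairs score $|g_{12}(e_1)|+|g_{23}(e_1)|$. The update of $B_{13}$ does not lower $\Gamma_n$. Hence, after the first row,
$$\Gamma(B)\ge\sum_{j<k}|g_{jk}(e_1)|-C\delta-o(1).$$

By (11), each pair scores at least $|g_{jk}(e_1)|-C\delta-o(1)$. With $c_{jk}=\langle e_1,v^*_{jk}\rangle$, formula (10) then gives
$$c_{jk}\,\frac{v_{jk}(1)}{|v_{jk}|}\ge|c_{jk}|-C\delta-o(1).$$
For a small absolute $\delta$, the table shows that $v_{1k}(1)\ge|v_{1k}|/2$ for $k=2,3$ and that $z(1)\le-|z|/2$. This is case (ii). ∎

**Corollary 2.** *In this model, the best of $R$ independently started runs is inconsistent for every fixed $R$. If $q=3$ and $p\ge3$, then*
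$$\limsup_{n\to\infty}P\big(\|\widehat B-B^*\|_F\le1/3\big)\le3Re^{-c_0(p-2)}.$$

*Proof.* If all $R$ starts lie in $\mathcal G$, then $\widehat b_2-\widehat b_3\to0$ in probability, whereas $b_2^*\ne b_3^*$. For $q=3$, the normalized $b_2^*$ has norm $\sqrt{41/337}>1/3$. ∎

## 7. Optimization Algorithm

A run is trapped because it cannot enlarge a small cluster quickly without destroying its shape. We add moves that preserve shape.

For $h\ge0$, join $j$ and $k$ whenever $\|v_{jk}\|\le h$. Let $\mathcal C(B)$ be the family of all connected components obtained as $h$ varies. These are the single-linkage clusters. There are at most $2q-1$ of them, including the singletons and the full set. For $J\in\mathcal C(B)$, let $\mathbf 1_J$ be its indicator vector and $\bar b_J$ the mean of its columns. Let $H_J$ have columns $b_j-\bar b_J$ for $j\in J$ and zero otherwise.

> **Algorithm A: cluster search**
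>
> **Input:** the data and any regular $B$. **Output:** $\widehat B$.
>
> 1. Normalize $B$ and compute $\mathcal C(B)$.
> 2. For each $J\in\mathcal C(B)$, maximize $\Gamma_n$ on the lines $B+t\,e_r\mathbf 1_J^T$, $r=1,\dots,p$, and $B+tH_J$.
> 3. If one of these searches strictly improves the score, move to a regular maximizer on that line and return to step 1. Otherwise return $B$.

Each search maximizes a sum of at most $n\binom q2$ step functions of $t$, so the sorting procedure of [1, Algorithm 1] applies. An iteration takes $O(npq^3\log(nq))$ arithmetic operations, and there are at most $n\binom q2$ improvements. The total is $O(n^2pq^5\log(nq))$.

Let $\mathcal F_n^+\subset\mathcal F_n$ be the set of matrices at which Algorithm A stops. We need one more condition, which holds for almost every $B^*$.

- **(A4)** No three columns of $B^*$ are collinear.

**Theorem 4.** *Given (A1)–(A4), uniformly over $B\in\mathcal F_n^+$,*
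$$\|B-B^*\|_F=O_P(n^{-1/3}),\qquad \max S_n-S_n(B)=O_P(n^{-2/3}).$$
*In particular, one run of Algorithm A from any regular start attains these rates.*

*Proof.* By Theorem 2, it suffices to prove uniform consistency. Fix a sample path on which $\sup|\Gamma_n-\Gamma|\to0$, and take any $B_n\in\mathcal F_n^+$ along a subsequence. No move of Algorithm A increases $\Gamma(B_n)$ by more than $o(1)$. We show that a further subsequence converges to $B^*$.

Pass to a subsequence along which all directions $v_{jk}/\|v_{jk}\|$ converge and all ratios of the lengths converge in $[0,\infty]$. For a set $J$ of at least two columns, let $d_J$ be its diameter. Call $J$ *isolated* if it is the full set, or if $d_J$ is of smaller order than its distance to the other columns. Isolated sets belong to $\mathcal C(B_n)$ for large $n$.

For isolated $J$, let $w_j=\lim(b_j-\bar b_J)/d_J$. The *parts* of $J$ are the classes on which $w_j$ is constant. There are at least two, and each is a singleton or is isolated. Call $J$ *simple* if all its parts are singletons. The function
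$$G_J(w)=\sum_{\substack{j<k\text{ in }J\\ \text{in different parts}}}g_{jk}(w_j-w_k)$$
is smooth near the limit $w$.

*Translations.* Translate a part $I$ by $t\,d_Je_r$, with $t$ small and fixed. Pairs within $I$ are unchanged, and pairs between $I$ and the complement of $J$ change their score by $o(1)$. In the limit, $G_J$ does not increase for either sign of $t$. Its derivative along every translation of a part is therefore zero.

*Simple sets.* If $J$ is simple, then $\nabla G_J(w)=0$. By (1), every $w_j-w_k$ is a multiple of $v^*_{jk}$. Lemma 2 applies to the columns in $J$ by (A4), so
$$w_j=\mu_J(b_j^*-\bar b_J^*),\qquad \mu_J\ne0. \tag{12}$$
The move $B_n-2H_J$ reverses all pairs within $J$ and changes the other scores by $o(1)$. Hence $G_J(w)\ge0$, which forces $\mu_J>0$. If the full set is simple, (12) says that $B_n\to B^*$.

*Dilations.* Suppose that the full set is not simple, and let $J$ be a smallest isolated set that is not simple. Each part $I$ of $J$ with at least two columns is then simple. Consider $B_n+t(d_J/d_I)H_I$ for small fixed $t>0$. This move preserves every direction within $I$. By (12) for $I$, its limiting effect on the scale of $J$ is to add $t\mu_I(b_j^*-\bar b_I^*)$ to $w_j$ for $j\in I$. So the derivative of $G_J$ along $(b_j^*-\bar b_I^*)_{j\in I}$ is at most zero.

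The direction $(b_j^*)_{j\in J}$ is a sum of these directions and of translations of parts. Consequently,
$$\sum_{\substack{j<k\text{ in }J\\ \text{in different parts}}}\nabla g_{jk}(w_j-w_k)^Tv^*_{jk}\le0 .$$
By (1), $v^*_{jk}$ is parallel to $w_j-w_k$ whenever $j$ and $k$ lie in different parts. Choose distinct $j,j'$ in one part and $k$ in another. Since $w_j=w_{j'}$, the columns $b_j^*,b_{j'}^*,b_k^*$ are collinear. This contradicts (A4). ∎

## 8. Conclusions

Exact coordinate search inherits the consistency of the rank correlation estimator when there are two responses. With more responses, one long step can create a nearly coincident group of columns that the search never separates. In a well-conditioned Gaussian model this happens from all but an exponentially small fraction of starts. Near coincidence is the only obstruction at a fixed point, and cluster moves remove it at polynomial cost.

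These results are asymptotic in $n$ for fixed $p$ and $q$. The exponential bound is proved for one model, with $q=3$ and row-by-row sweeps, and we have not optimized $c_0$. We do not determine the failure probability for a typical $B^*$, or whether the dependence on the gap in Theorem 1 is sharp.

## Appendix A. Proof of Lemma 4

Near $z^*$, use the chart $\zeta=z/(z^Tz^*)-z^*$, with values in $(z^*)^\perp$. Quadratic growth makes the Hessian of $D$ in this chart positive definite. It defines an inner product, with norm $\|\cdot\|_*$, such that $D=(1+o(1))\|\zeta\|_*^2$ as $\zeta\to0$.

Write $a_t=\bar a_t+\alpha_tz^*$ with $0\ne\bar a_t\perp z^*$. Let $\Pi_t$ be the orthogonal projection, in the new inner product, onto the complement of $\bar a_t$. The product of the $\Pi_t$ over one period has norm $\rho_0<1$. Indeed, a vector whose norm is preserved must be fixed by each projection, so it is orthogonal to all the $\bar a_t$ and vanishes.

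Fix a small $\tau>0$. Suppose that $\|\zeta_{t-1}\|_*\le r$, where $r$ is small in terms of $\tau$, and that $\eta\le\min(r,\tau)$. By (4) and quadratic growth, $z_t$ lies in the chart and $\|\zeta_t\|_*\le Cr$. We may therefore assume that $D/\|\zeta\|_*^2\in[1-\tau,1+\tau]$ at all points used below.

After scaling $z_{t-1}$, the search line has the image
$$\zeta_{t-1}+\frac{s}{1+s\alpha_t}\,(\bar a_t-\alpha_t\zeta_{t-1}).$$
This lies on a straight line and covers a segment of fixed length around $\zeta_{t-1}$. It therefore contains the point $\zeta^\circ$ of that line nearest to the origin, and $\|\zeta^\circ-\Pi_t\zeta_{t-1}\|_*\le C\|\zeta_{t-1}\|_*^2$. By Pythagoras and (4),
$$\|\zeta_t-\zeta^\circ\|_*^2=\|\zeta_t\|_*^2-\|\zeta^\circ\|_*^2\le C\tau\|\zeta_{t-1}\|_*^2+2\sigma^2 .$$
Hence
$$\|\zeta_t-\Pi_t\zeta_{t-1}\|_*\le C\sqrt\tau\,\|\zeta_{t-1}\|_*+2\sigma .$$

Choose $\tau$ so small that one period multiplies $\|\zeta\|_*$ by at most $(1+\rho_0)/2$, up to an added $C\sigma$. Then $\|\zeta_t\|_*\le C(\rho^t\|\zeta_0\|_*+\sigma)$ as long as the earlier iterates stay within radius $r$. If $\eta$ is small compared with $r$, they do so by induction. This is the first conclusion.

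For the second, write $z_t-z_{t-1}=sa_t$ and project onto $(z^*)^\perp$:
$$|s|\,\|\bar a_t\|\le\|z_t\|\sin\angle(z_t,z^*)+\|z_{t-1}\|\sin\angle(z_{t-1},z^*).$$
Thus $\|z_t-z_{t-1}\|\le C(\eta\rho^t+\sigma)\max(\|z_t\|,\|z_{t-1}\|)$. For small $\eta$, this forces the maximum to be at most twice the minimum. ∎
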